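# The Central Limit Theorem for Large Stable Matchings with Small Colleges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limit distribution of averages of bounded outcomes in a single student-optimal stable matching with $n$ independent students, any number of colleges, and heterogeneous preferences on both sides. Such averages are asymptotically normal at the root-$n$ rate if capacities and list lengths are $n^{o(1)}$ and the number of students affected by removing one student is uniformly square integrable. The integrability condition holds if a student's list ends after each entry with conditional probability at least $\delta>0$. It also holds if capacities and lists are bounded and priorities contain enough independent noise. In the first case, for fixed $\delta\le 1/2$, the restriction on capacities is sharp: the normal approximation holds uniformly over markets if and only if capacities are $n^{o(1)}$. When lists and priorities are observed and the variance is nondegenerate, the jackknife gives conservative confidence intervals. In both cases above, with i.i.d. students and bounded capacities and lists, the variance can be estimated consistently from one market.

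## 1. Introduction

Administrative records often contain the outcome of every participant in an admissions market. Standard errors based on random sampling do not apply to such data, because students who compete for the same seats have dependent outcomes. Schwartz and Song (2021) study this problem. They obtain a concentration inequality and a law of large numbers when the colleges' rankings of students become nearly identical as the market grows, and they leave the limit distribution as an open problem. This paper derives the limit distribution for markets with small colleges and determines how small the colleges must be.

Let $S_i$ be the type of student $i$, and let $Y_i$ be her college in the student-optimal stable matching. For a bounded function $\tau$, consider
$$\hat\theta=\frac1n\sum_{i=1}^n\tau(S_i,Y_i),\qquad \theta=\mathbf E\hat\theta,\qquad v_n=n\operatorname{Var}(\hat\theta).$$
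Examples are the frequency of matches between given kinds of students and colleges, and the share of students who obtain their first choice. As in Schwartz and Song, $\theta$ is a parameter of the finite market.

We have three main results, all for independent student types.

First, we give a finite sample bound on the distance between $\sqrt n(\hat\theta-\theta)$ and $\mathcal N(0,v_n)$. The bound vanishes if capacities and list lengths are $n^{o(1)}$ and the number of students affected by one student is uniformly square integrable. We verify the integrability condition in two settings. In one, each list ends after each entry with conditional probability at least $\delta$, as in a logit model with a non-negligible outside option. In the other, capacities and lists are bounded, priorities contain independent noise, and students' preferences are otherwise arbitrary. Neither setting requires colleges to agree, demand to be differentiable, or the markets to converge.

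Second, the capacity condition cannot be improved. In the first setting, with $\delta\le1/2$ and capacities at most $q\ge\ln n$, the worst-case distance to the normal law lies between two bounds of the form
$$\text{constant}\times\exp\Big(-\text{constant}\times\frac{\ln n}{\ln q}\Big).$$
Thus normality can fail even when every college has only $n^{0.01}$ seats and all colleges rank students identically.

Third, inference is feasible when lists and priorities are observed and $v_n$ is bounded away from zero. Under the conditions of the first result, the jackknife is conservative. In the two settings above, if students are i.i.d. and capacities and lists are bounded, one market also suffices to estimate $v_n$ consistently.

The proof rests on a deterministic property of stable matchings. A bound on the effect of one student gives concentration but not normality, for which one must also control how students change *one another's* effects. We show that when colleges are small and lists are short, a bound of the first kind yields a bound of the second kind after truncation (Lemma 3.1). The probabilistic tools are established ones. Martingale arguments based on the effect of one observation appear in Kesten and Lee (1996) and Penrose and Yukich (2001), and second differences are central to Chatterjee (2008). Our bounds on rejection chains use deferred decisions, following Immorlica and Mahdian (2005) and Kojima and Pathak (2009).

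Earlier distribution theory covers other regimes. With a fixed number of large colleges, one can linearize the market-clearing conditions of Azevedo and Leshno (2016), as Agarwal and Somaini (2018) do under smoothness conditions. Diamond and Agarwal (2017) treat preferences that are homogeneous on both sides. Ahlberg, Deijfen and Sfragara (2024) and Ahlberg, Deijfen and Lo (2025) study fluctuations when the two members of each pair share an i.i.d. cost. For heterogeneous preferences and small capacities, Menzel (2015) obtains limiting match frequencies under extreme value assumptions, and Arnosti (2022) proposes a continuum approximation. Menzel (2021) gives a central limit theory for a related model of network formation. To our knowledge, no central limit theorem has been available for small colleges and a general distribution of student types.

Section 2 presents the model. Section 3 states the results, discusses the argument and gives examples. Section 4 concludes, and the appendix contains the proofs.

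## 2. A College Admissions Model

### 2.1 Two-Sided Matching

Let $N=\{1,\dots,n\}$ be the set of students and $M$ a finite set of colleges. College $j$ has $q_j\ge1$ seats. Each student has a **list**, which ranks the colleges that she prefers to being unmatched and that find her acceptable. College $j$ ranks students by priority indices $\omega_{ij}$. Higher is better, and there are no ties.

A **market** is a set $A\subset N$ together with all the colleges. We write $A-i$ and $A+i$ for deletion and addition of a student. A matching assigns each student to a listed college or leaves her unmatched, subject to the capacities. Student $i$ **envies** $k$ if $k$ is at a college $j$ that $i$ lists above her own assignment and $\omega_{ij}>\omega_{kj}$. A matching with no such pair is **envy-free**. It is **stable** if, in addition, no student prefers a listed college with a vacant seat.

In the deferred acceptance algorithm of Gale and Shapley (1962), an unassigned student applies to the next college on her list. A college over capacity rejects the student with the lowest index among those it holds. The outcome is the student-optimal stable matching $\mu_A$. We use three known facts.

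**(F1)** The outcome does not depend on the order of applications (Dubins and Freedman, 1981).

**(F2)** Every student weakly prefers $\mu_A$ to any envy-free matching $\nu$ of $A$ (Balinski and Sönmez, 1999; see also Wu and Roth, 2018). Indeed, at the first rejection of a student $k$ by $j=\nu(k)$, one of the $q_j$ students retained by $j$ would envy $k$ under $\nu$.

**(F3)** All stable matchings match the same students, and a college with a vacancy in one of them has the same students in all of them (Roth and Sotomayor, 1990, Theorems 5.12 and 5.13).

By (F1), we can compute $\mu_A$ by first computing $\mu_{A-i}$ and then letting $i$ apply. In the resulting **rejection chain**, one student is active at a time. She is rejected on arrival, or displaces a student who then becomes active, or ends the chain by taking a vacant seat or exhausting her list. Let
$$R_i(A)=\{k\in A-i:\mu_A(k)\ne\mu_{A-i}(k)\},\qquad R_i^+(A)=R_i(A)\cup\{i\}.$$
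The set $R_i(A)$ consists of the students other than $i$ who are displaced in the chain.

### 2.2 Random Preferences with Two-Sided Heterogeneity

The type $S_i$ consists of characteristics $X_i$, a list, and the indices $(\omega_{ij})_{j\in M}$. We condition on the colleges' characteristics throughout. The colleges, the capacities, the type distributions and $\tau$ may all depend on $n$.

**Assumption 2.1.** The types $S_1,\dots,S_n$ are independent, and $\mathbf P\{i\text{ lists }j,\ \omega_{ij}=x\}=0$ for all $i$, $j$ and $x$.

Either of the next two assumptions keeps rejection chains short. Their constants do not depend on $n$.

**Assumption 2.2 (Outside Option).** There is $\delta>0$ with the following property for all $i$ and $r\ge1$. Given that $i$'s list has at least $r$ entries, and given the first $r$ colleges and her indices at them, the list has exactly $r$ entries with probability at least $\delta$.

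**Assumption 2.3 (Idiosyncratic Priorities).** Capacities are at most a constant $q$, and lists have at most a constant number $L$ of entries. Moreover, $\omega_{ij}=\lambda_{ij}+\eta_{ij}$, where $|\lambda_{ij}|\le\bar\lambda$ and the $\eta_{ij}$ are i.i.d., continuous, and independent of all the lists and all the $\lambda_{ij}$. For independent copies $\eta_0,\dots,\eta_q$ of $\eta_{ij}$,
$$\mathbf P\Big\{\eta_0+2\bar\lambda<\min_{1\le r\le q}\eta_r\Big\}\ge p>0 .$$
Under this assumption we set $\delta=p^L$.

The last inequality holds for normal noise with any fixed positive variance. The additive form of $\omega_{ij}$ is the one used by Schwartz and Song, who require the noise to vanish. Here the noise is what shortens the chains.

**Lemma 2.1.** *Suppose that Assumption 2.1 and either Assumption 2.2 or 2.3 hold. Then, for all $i\in A\subset N$ and all integers $t\ge0$,*
$$\mathbf P\{|R_i(A)|>t\}\le(1-\delta)^t.$$

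### 2.3 Generation of Matching Outcomes

Except in Corollary 3.2, the observed outcomes are $Y_i=\mu_N(i)$. That corollary allows an unknown stable mechanism, under the following additional condition.

**Assumption 2.4 (Dispersed Lists).** For all $i$, $j$ and $r\ge1$, given the first $r$ colleges on $i$'s list and her indices at them, the list continues with college $j$ with probability at most $\rho_n$, where $\sqrt n\rho_n\to0$.

## 3. The Central Limit Theorem for a Large Stable Matching

### 3.1 The Main Results

We normalize $|\tau|\le1$. Let $d$ be the quadratic Wasserstein distance, so that $d(U,V)$ is the infimum of $\|U-V\|_2$ over couplings. Define
$$e_n=d\big(\sqrt n(\hat\theta-\theta),\,\mathcal N(0,v_n)\big),$$
$$\kappa_n=\frac1n\sum_{i\in N}\mathbf E|R_i^+(N)|^2,\qquad \beta_n(t)=\frac1n\sum_{i\in N}\mathbf E\big[|R_i(N)|^2\,1\{|R_i(N)|>t\}\big].$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Then $v_n\le4\kappa_n$. If capacities are at most $q$ and lists have at most $L\ge1$ entries, then for every integer $t\ge1$,*
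$$e_n\le 8\sqrt{\beta_n(t)}+C\,t\,(2qL+1)^{t}\Big(\frac{\kappa_n}{n}\Big)^{1/4},\tag{1}$$
*where $C$ is an absolute constant.*

The number of colleges does not enter the bound.

**Corollary 3.1.** *Under Assumption 2.1, $e_n\to0$ in each of the following cases.*

*(i) Capacities are at most $q$, lists have at most $L$ entries, $qL=n^{o(1)}$, and $\lim_{t\to\infty}\limsup_n\beta_n(t)=0$.*

*(ii) Assumption 2.2 holds and capacities are at most $q=n^{o(1)}$. More precisely, for all $q\ge1$ and $n\ge3$,*
$$e_n\le C\exp\Big(-\frac{c\ln n}{\ln(2q\ln n)}\Big),\tag{2}$$
*where $C,c>0$ depend only on $\delta$.*

*(iii) Assumption 2.3 holds. In this case $e_n\le Cn^{-c}$, where $C,c>0$ depend only on $q$, $L$ and $p$.*

*In each case, if $\liminf v_n>0$, then $\sqrt{n/v_n}\,(\hat\theta-\theta)\to_d\mathcal N(0,1)$.*

Under Assumption 2.2, Lemma 2.1 and Theorem 3.1 give $\hat\theta-\theta=O_P(n^{-1/2})$ for arbitrary capacities. Normality requires more. Fix $\delta\in(0,1/2]$. Let $\mathcal E(n,q)$ be the supremum of $e_n$ over all $|\tau|\le1$ and all models with $n$ students and capacities at most $q$ that satisfy Assumptions 2.1 and 2.2.

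**Theorem 3.2.** *There are constants $C,c,n_0>0$, depending only on $\delta$, such that for $n\ge n_0$ and $q\ge\ln n$,*
$$c\exp\Big(-\frac{6\ln n}{\ln q}\Big)\le\mathcal E(n,q)\le C\exp\Big(-\frac{c\ln n}{\ln q}\Big).$$
*Hence, along any sequence $q=q(n)$, we have $\mathcal E(n,q)\to0$ if and only if $\ln q/\ln n\to0$. The lower bound holds with i.i.d. students and a priority ranking common to all colleges.*

We turn to inference. Define
$$F(A)=\sum_{k\in A}\tau(S_k,\mu_A(k)),\qquad \Delta_i(A)=F(A)-F(A-i).$$
A researcher who observes the types and capacities can compute these by rerunning deferred acceptance. Let $\bar\Delta$ be the average of the $\Delta_i(N)$. The jackknife estimator of $v_n$ is, up to a factor $n/(n-1)$,
$$\hat v_J=\frac1n\sum_{i\in N}(\Delta_i(N)-\bar\Delta)^2 .$$
Let $z$ be the $1-\alpha/2$ quantile of $\mathcal N(0,1)$.

**Theorem 3.3.** *(i) In each case of Corollary 3.1, $\hat v_J\ge v_n-o_P(1)$. If $\liminf v_n>0$, the interval $\hat\theta\pm z\sqrt{\hat v_J/n}$ has asymptotic coverage at least $1-\alpha$ for $\theta$.*

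*(ii) Fix $q$, $L$ and $\delta$. Consider all models with i.i.d. students, capacities at most $q$ and lists of at most $L$ entries that satisfy the conditions of Lemma 2.1. There is an estimator $\hat v\ge0$, computed from the single observed market, such that $\mathbf E|\hat v-v_n|\to0$ uniformly over these models and over $|\tau|\le1$. If $\liminf v_n>0$, the coverage of $\hat\theta\pm z\sqrt{\hat v/n}$ tends to $1-\alpha$.*

The estimator in (ii) is constructed in the appendix. It compares a student's effect in overlapping submarkets and extrapolates to disjoint markets, in the spirit of Good and Toulmin (1956). We do not obtain a rate for it.

**Corollary 3.2.** *Suppose that case (ii) or (iii) of Corollary 3.1 and Assumption 2.4 hold. Let $\tilde\theta$ be the statistic computed from any measurable selection of a stable matching. Then $\sqrt n\,\mathbf E|\tilde\theta-\hat\theta|\to0$. Hence the convergence in distribution in Corollary 3.1 also holds for $\tilde\theta$.*

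### 3.2 Discussion

The bounded difference approach controls $\Delta_i(A)$ through $|\Delta_i(A)|\le1+2|R_i(A)|$. For normality, the average squared effect of a student must also be nearly deterministic. One student could upset this by changing a college through which many rejection chains pass. The following lemma limits that possibility.

**Lemma 3.1.** *Suppose that capacities are at most $q$ and lists have at most $L$ entries, and let $D=2qL+1$. For each integer $t\ge1$, there are measurable functions $\Delta_i^t(A)$ of the types in $A$, equivariant under relabeling of students, with the following properties at every profile without ties.*

*(i) $|\Delta_i^t(A)-\tau(S_i,\mu_A(i))|\le2\min\{t,|R_i(A)|\}$, and $\Delta_i^t(A)=\Delta_i(A)$ whenever $|R_i(A)|\le t$.*

*(ii) For every $\ell\in A$,*
$$\big|\{i\in A-\ell:\Delta_i^t(A)\ne\Delta_i^t(A-\ell)\}\big|\le2D^{t+1}|R_\ell^+(A)|.$$

A small college may have very many applicants, so linking all students who apply to a common college would give a graph of large degree. Instead, we link two students only if they are close in some college's ranking of its applicants. This graph has degree at most $2qL$. Rejection chains are connected in it, and undoing a short chain requires only local information.

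The factor $D^t$ must be small relative to a power of $n$, so the argument reaches chains of length about $\ln n/\ln D$. The next example shows that chains of length about $\ln n/\ln q$ can produce non-normality.

**Example 3.1.** Colleges have $q$ seats each and are arranged in tiers. A student lists one random college from each tier in turn, and stops with probability $1/2$ before each entry. Each tier has about as many seats as it expects applicants.

A tier then passes on only a fraction of order $q^{-1/2}$ of its expected applicants. But it passes on a constant fraction of any *unexpected* applicants, because about half of its colleges are full. After $s$ tiers, the flow has mean roughly $nq^{-s/2}$ and fluctuation at least $c^s\sqrt n$. For $s$ of order $\ln n/\ln q$, the fluctuation is as large as the mean. The flow is nonnegative, so it is then far from normal. The proof of Theorem 3.2 makes this precise. $\square$

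### 3.3 Examples

**3.3.1. Logit preferences with arbitrary priorities.** Let student $i$ have utility $u_{ij}+\varepsilon_{ij}$ at college $j$ and $\varepsilon_{i0}$ if unmatched. Suppose that the $\varepsilon_{ij}$ are i.i.d. standard Gumbel and independent of $(X_i,(u_{ij},\omega_{ij})_j)$, and that acceptability is determined by the latter vector. The components of this vector may be dependent in any way consistent with Assumption 2.1.

If $\sum_je^{u_{ij}}\le K$, the sequential logit formula gives Assumption 2.2 with $\delta=1/(1+K)$. Matching frequencies are therefore asymptotically normal when capacities are $n^{o(1)}$. If also $e^{u_{ij}}\le\rho_n=o(n^{-1/2})$, this holds for every stable mechanism.

**3.3.2. Admission lotteries.** Fix arbitrary lists of at most $L$ entries. Let each college have at most $q$ seats and rank its applicants by its own independent lottery. Assumption 2.3 holds with $\bar\lambda=0$ and $p=1/(q+1)$. For statistics such as the share of students who receive their first choice, $e_n\le Cn^{-c}$ uniformly over preference profiles.

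**3.3.3. Partially observed markets.** Suppose that each student is observed when an independent Bernoulli variable $I_i$ with fixed mean $\pi>0$ equals one. Include $I_i$ in her type and apply Corollary 3.1 to $I_i(\tau(S_i,Y_i)-\theta)/2$. The sample mean, centered at $\theta$ and multiplied by $\sqrt n$, is then approximately normal with variance
$$v_n+\frac{1-\pi}{\pi}\cdot\frac1n\sum_{i\in N}\mathbf E(\tau(S_i,Y_i)-\theta)^2 .$$
The first term comes from the matching and the second from sampling.

## 4. Conclusion

When colleges are small and lists and rejection chains are short, averages over the student-optimal stable matching are asymptotically normal, and one observed market supports valid inference. Under the outside option condition, the exact meaning of "small" is a capacity of $n^{o(1)}$.

We have not shown that bounded capacities and lists alone keep rejection chains short for i.i.d. students. If they do, Assumptions 2.2 and 2.3 are unnecessary for normality in that case. Markets in which students typically list a power of $n$ colleges also remain outside our results.

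## 5. Appendix: Proofs

We use three standard results.

**(P1)** Let $Q$ be a square integrable function of independent variables, and let $Q^{(\ell)}$ result from replacing the $\ell$-th by an independent copy. Then $\operatorname{Var}Q\le\frac12\sum_\ell\|Q-Q^{(\ell)}\|_2^2$ (Efron and Stein, 1981; Steele, 1986).

**(P2)** For a filtration $(\mathcal G_i)$ and nonnegative random variables $U_i$, we have $\|\sum_i\mathbf E[U_i\mid\mathcal G_i]\|_2\le2\|\sum_iU_i\|_2$. This is the dual of Doob's maximal inequality.

**(P3)** The partial sums of bounded martingale differences $\xi_i$ can be represented as $\mathbb B(\gamma_1+\dots+\gamma_i)$, where $\mathbb B$ is a Brownian motion and its arguments are stopping times. The variables $\gamma_i-\xi_i^2$ are martingale differences, and $\mathbf E\gamma_i^2\le C\,\mathbf E\xi_i^4$ for an absolute constant $C$ (Hall and Heyde, 1980, Theorem A.1).

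**Proof of Lemma 2.1.** Run deferred acceptance on $A-i$ and then add $i$. It suffices to show that each displacement in the chain is the last one with conditional probability at least $\delta$.

Under Assumption 2.2, reveal a list entry and its index, or the end of a list, only when the algorithm needs it. Given this history, the types are independent, and each is conditioned only on its own revealed part. The list of a student who has just been displaced is revealed exactly up to the college she leaves. It ends there with probability at least $\delta$.

Under Assumption 2.3, condition on all lists and all $\lambda_{ij}$. At each rejection, reveal only who is rejected and her index at that college. Given this history, the unrevealed indices are independent. An index for an application not yet made has its original distribution. The index of a held student is conditioned to exceed a known number, so it stochastically dominates its original distribution. Hence an applicant to a full college is rejected on arrival with probability at least $p$. An application to a college with a vacancy ends the chain. A displaced student makes at most $L$ further applications, so with probability at least $p^L$ she displaces nobody. $\blacksquare$

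**Proof of Lemma 3.1.** The **queue** of college $j$ in market $A$ consists of the students who list $j$ weakly above their assignment under $\mu_A$, in decreasing order of index. These are the students who apply to $j$ during deferred acceptance. The first $q_j$ of them, or all if there are fewer, are assigned to $j$.

Let $G_A$ be the graph on $A$ that links two students if their positions in some queue differ by at most $q$. Its degrees are at most $D-1$, so a ball of radius $t$ contains at most $D^t$ students.

A **move** for $i$ in $A$ is a pair $(W,\nu)$ with the following properties. The set $W$ is contained in $A-i$. The map $\nu$ gives each $k\in W$ a listed college that she strictly prefers to $\mu_A(k)$. Finally, using $\nu$ on $W$ and $\mu_A$ elsewhere gives an envy-free matching of $A-i$. Write $W^+=W\cup\{i\}$. Every move satisfies:

$(*)$ If $k\in W$, at most $q-1$ students outside $W^+$ are ahead of $k$ in the queue of $\nu(k)$.

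Indeed, each such student must be assigned to $\nu(k)$, since otherwise she would envy $k$. Student $k$ also takes a seat there.

Call a move **local** if $|W|\le t$ and $W^+$ induces a connected subgraph of $G_A$. The empty move is local. The **gain** of a move is the total number of list positions by which the members of $W$ improve. Its **value** is
$$\tau(S_i,\mu_A(i))+\sum_{k\in W}\big[\tau(S_k,\mu_A(k))-\tau(S_k,\nu(k))\big].$$
Define $\Delta_i^t(A)$ as the average value of the local moves of maximal gain.

(i) By (F2), every move leaves each student weakly worse off than $\mu_{A-i}$ does. Hence $W\subset R_i(A)$, which gives the inequality. It also follows that $(R_i(A),\mu_{A-i})$ is the unique move of maximal gain among all moves. Its value is $\Delta_i(A)$. It remains to show that $R_i^+(A)$ is connected in $G_A$.

Suppose that $k'$ displaces $k$ from college $j$ in the chain started by $i$. Consider a student outside $R_i^+(A)$ who is ahead of $k$ in the queue of $j$. She applied to $j$ before the chain began. Since she outranks $k$, she was held by $j$ together with $k$. There are therefore at most $q-1$ such students. So in the part of the queue from $k'$ to $k$, consecutive members of $R_i^+(A)$ are linked. Induction along the chain connects every member of $R_i^+(A)$ to $i$.

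(ii) Let $B$ be either of the markets $A$ and $A-\ell$, and let $B'$ be the other. Call an application **changed** if it is made in exactly one of them. Only students in $R_\ell^+(A)$ make changed applications, so there are at most $L|R_\ell^+(A)|$ of these.

Let $E_B\subset B$ contain the members of $R_\ell^+(A)\cap B$. For each changed application, say by $k$ to $j$, add the students in the queue of $j$ in $B$ whose indices are the $q$ nearest above and the $q$ nearest below $\omega_{kj}$, taking all of them if there are fewer. Then $|E_B|\le D|R_\ell^+(A)|$.

We claim that a local move $(W,\nu)$ for $i$ in $B$ with $W^+\cap E_B=\varnothing$ is a local move for $i$ in $B'$, with the same gain and value. The members of $W^+$ belong to both markets and have the same assignments in both, so the gain and value agree.

Suppose that two members of $W^+$ are linked through a queue in $B$. No changed application to that college has an index between theirs, since otherwise they would belong to $E_B$. The link therefore persists, and $W^+$ is connected in $G_{B'}$.

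Next take $k\in W$ and $j=\nu(k)$. Suppose that a changed application to $j$ has an index above $\omega_{kj}$. Consider the first member of $W^+$ below that index in the queue of $j$ in $B$. By $(*)$, she is among the $q$ nearest below it, so she belongs to $E_B$, a contradiction. Thus the queue of $j$ from its head down to $k$ is the same in both markets.

This part of the queue contains all the students assigned to $j$, so the move respects $j$'s capacity in $B'$. Anyone who envies $k$ after the move in $B'$ also lies in this part, and would envy $k$ after the move in $B$. Hence nobody envies a member of $W$. Nobody envies a student outside $W$ either, because $\mu_{B'}$ is stable and the move makes no remaining student worse off. This proves the claim.

Now suppose that $i$ is at distance greater than $t$ from $E_B$ in $G_B$, for both choices of $B$. By the claim, her local moves coincide in the two markets, so $\Delta_i^t(A)=\Delta_i^t(A-\ell)$. At most $2D^t\cdot D|R_\ell^+(A)|$ students fail this condition. $\blacksquare$

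**Proof of Theorem 3.1.** Omit the argument $N$, and let $\mathcal F_i=\sigma(S_1,\dots,S_i)$. Let $\Pi_i$ be the orthogonal projection $U\mapsto\mathbf E[U\mid\mathcal F_i]-\mathbf E[U\mid\mathcal F_{i-1}]$. Since $F(N-i)$ does not involve $S_i$, we have $\Pi_iF(N-i)=0$. Therefore
$$Z:=\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_i\Pi_i\Delta_i .$$
The summands are orthogonal, so
$$v_n\le\frac1n\sum_i\operatorname{Var}\Delta_i\le4\kappa_n.\tag{3}$$

Put $\xi_i=n^{-1/2}\Pi_i\Delta_i^t$, $Z^t=\sum_i\xi_i$ and $b=2t+1$. Lemma 3.1(i) gives $|\Delta_i^t|\le b$ and $|\Delta_i-\Delta_i^t|\le4|R_i|1\{|R_i|>t\}$. Hence
$$|\xi_i|\le2b/\sqrt n,\qquad\|Z-Z^t\|_2\le4\sqrt{\beta_n(t)}.\tag{4}$$

We next show that $Q=\sum_i\xi_i^2$ concentrates. Replace $S_\ell$ by an independent copy $S_\ell'$, and let $J_i$ indicate that $\Delta_i^t$ changes. Apply Lemma 3.1(ii) to both profiles, comparing each with their common market $N-\ell$. This gives
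$$\Big\|\sum_{i\ne\ell}J_i\Big\|_2\le4D^{t+1}\big\||R_\ell^+|\big\|_2.\tag{5}$$

For $i<\ell$, the variable $\xi_i$ is unchanged, and $\xi_\ell^2$ changes by at most $4b^2/n$. For $i>\ell$, with $\mathcal G_i=\sigma(\mathcal F_i,S_\ell')$, the change in $\xi_i^2$ is at most
$$\frac{8b^2}{n}\big(\mathbf E[J_i\mid\mathcal G_i]+\mathbf E[J_i\mid\mathcal G_{i-1}]\big).$$
By (P2) and (5), $\|Q-Q^{(\ell)}\|_2\le Cb^2D^{t+1}\||R_\ell^+|\|_2/n$. Then (P1) yields
$$\sqrt{\operatorname{Var}Q}\le Cb^2D^{t+1}\sqrt{\kappa_n/n}.$$

Embed $Z^t$ as in (P3). Write $\Gamma=\sum_i\gamma_i$ and $u=\mathbf EQ=\|Z^t\|_2^2$. Orthogonality and (4) give $\|\Gamma-Q\|_2\le Cb^2/\sqrt n$. By the Itô isometry,
$$d(Z^t,\mathcal N(0,u))^2\le\mathbf E(\mathbb B(\Gamma)-\mathbb B(u))^2=\mathbf E|\Gamma-u|\le Cb^2D^{t+1}\sqrt{\kappa_n/n}.$$
Finally, $|\sqrt u-\sqrt{v_n}|\le\|Z-Z^t\|_2$. The triangle inequality, (4) and $D^{(t+1)/2}\le D^t$ give (1). $\blacksquare$

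**Proof of Corollary 3.1.** We have $\kappa_n\le(t+1)^2+4\beta_n(t)$, so $\kappa_n$ is bounded in case (i). Let $n\to\infty$ and then $t\to\infty$ in (1).

Under the conditions of Lemma 2.1, $\kappa_n\le C$ and $\beta_n(t)\le Ce^{-ct}$, with constants depending only on $\delta$. For lists of at most $L$ entries, take $t=\lfloor\ln n/(8\ln D)\rfloor$. If $t\ge1$, the second term of (1) is at most $Cn^{-1/8}\ln n$. If $t=0$, use $e_n\le2\sqrt{v_n}$. In both cases,
$$e_n\le C\exp(-c\ln n/\ln D).\tag{6}$$
This proves (iii).

For (ii), run the algorithm with every list cut after $L=\lceil3\ln n/\delta\rceil$ entries, while evaluating $\tau$ at the original types. Assumption 2.2 still holds. The probability that any list is cut is at most $n(1-\delta)^L\le n^{-2}$. Thus $Z$ changes by at most $2n^{-1/2}$ in $L^2$, and so does $\sqrt{v_n}$. Now (6) gives (2). $\blacksquare$

**Proof of Theorem 3.2.** The upper bound follows from (2). For the lower bound, we may assume $q_0\le q\le n^{1/5}$, where $q_0\ge2^{32}$ is a large absolute constant. For larger $q$, the construction with capacity $\lfloor n^{1/5}\rfloor$ gives a constant lower bound.

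*Step 1: the market.* There are $T=2+\lceil2\ln n/\ln q\rceil$ tiers. Tier $s$ has $m_s$ colleges with $q$ seats each, and we write $a_s=m_sq$. A list has at least $s$ entries with probability $2^{-s}$ for $s\le T$, and never has more than $T$. Its $s$-th entry is an independent uniform draw from tier $s$. All colleges use one uniform score per student, independent of her list. Assumptions 2.1 and 2.2 hold.

Let $N_s$ be the number of students who apply to tier $s$. Let $\tau$ indicate that a student has $T$ entries and is not assigned to any of the first $T-1$. Then $n\hat\theta=N_T$.

Run deferred acceptance tier by tier. In distribution, $N_1\sim\operatorname{Bin}(n,1/2)$ and $N_{s+1}=\Phi_s(N_s)$, where the random functions $\Phi_s$ are nondecreasing and independent of each other and of $N_1$. To define $\Phi_s$, throw balls uniformly into $m_s$ bins and mark each ball with probability $1/2$. Then $\Phi_s(y)$ counts the marked balls among the first $y$ that land in a bin already holding at least $q$ balls.

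Let $\phi_s(y)=\mathbf E\Phi_s(y)$. We have
$$\operatorname{Var}\Phi_s(y)\le\frac y2,\qquad\phi_s(a_s)\le\frac{a_s}{4\sqrt q},\qquad\phi_s(y+1)-\phi_s(y)\ge\frac14\quad(y\ge a_s).\tag{7}$$
For the first bound, the total overflow is at most $y$ and changes by at most one when a ball is moved. Its variance is at most $y/2$ by (P1), so $\operatorname{Var}\Phi_s(y)\le y/4+y/8$. The other two bounds hold because $\operatorname{Bin}(a_s,1/m_s)$ has mean and median $q$ and variance at most $q$.

*Step 2: the sizes of the tiers.* Let $g_s=64\sqrt n\,16^{1-s}$. Then
$$g_T\ge\tfrac14\sqrt n\,16^{-2\ln n/\ln q}\ge\tfrac14n^{1/4}\ge q.\tag{8}$$
Let $a_1$ be the least multiple of $q$ that is at least $n/2$. Let $a_{s+1}$ be the least multiple of $q$ that is at least $\phi_s(a_s)+g_{s+1}$. Put $b_s=a_s+\lceil g_s\rceil$. By (7) and (8),
$$a_{s+1}\le\phi_s(a_s)+2g_{s+1},\qquad a_{s+1}+g_{s+1}\le\phi_s(b_s)-g_{s+1}.$$
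The ratios $r_s=a_s/g_s$ satisfy $r_{s+1}\le4r_s/\sqrt q+2$. Hence
$$r_s\le(4/\sqrt q)^{s-1}\frac{\sqrt n}{64}+3,$$
and in particular $r_{T-1}\le4$.

*Step 3: the gap persists.* By Chebyshev's inequality, each of the events $\{\Phi_s(a_s)>a_{s+1}\}$ and $\{\Phi_s(b_s)<b_{s+1}\}$ has probability at most
$$\frac{b_s}{2g_{s+1}^2}\le\frac{128(r_s+2)}{g_s}\le\frac1{32}\Big(\frac{64}{\sqrt q}\Big)^{s-1}+\frac{640}{g_s}.$$
These bounds sum to at most $1/4$ over $s<T$. By Markov's inequality and (7), with probability at least $3/4$,
$$\Phi_{T-1}(a_{T-1})\le a_{T-1}/\sqrt q\le64g_T/\sqrt q.$$

We have $\mathbf P\{N_1\le a_1\}\ge1/2$. Since $b_1\le n/2+66\sqrt n$, we also have $\mathbf P\{N_1\ge b_1\}\ge2p_0$ for large $n$, where $p_0\in(0,1/4]$ is absolute. Independence and monotonicity now give
$$\mathbf P\{0\le N_T/g_T\le64/\sqrt q\}\ge p_0,\qquad\mathbf P\{N_T/g_T\ge1\}\ge p_0.\tag{9}$$

*Step 4: distance from normality.* If $q_0$ is large enough, (9) keeps $N_T/g_T$ at distance at least an absolute $c>0$ from every normal law. Otherwise there would be a sequence of normal laws with mass at least $p_0/2$ both on $[1/2,\infty)$ and on intervals shrinking to zero. The second property forces their means and variances to zero, which contradicts the first.

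Thus $e_n\ge cg_T/\sqrt n$. The lower bound follows from (8) and $2\ln16<6$. The equivalence follows from the two bounds and the monotonicity of $\mathcal E(n,q)$ in $q$. $\blacksquare$

**Proof of Theorem 3.3.** (i) Cutting lists as in the proof of Corollary 3.1 reduces all cases to case (i) of that corollary. Fix $t$. By (5) and (P1), the averages of $\Delta_i^t$ and of $(\Delta_i^t)^2$ have variance at most $Cb^4D^{2t+2}\kappa_n/n$, which tends to zero. They differ in $L^1$ from the averages of $\Delta_i$ and $\Delta_i^2$ by at most $C\beta_n(t)$. Letting $t\to\infty$ gives
$$\hat v_J=\frac1n\sum_i\mathbf E\Delta_i^2-(\mathbf E\bar\Delta)^2+o_P(1)\ge\frac1n\sum_i\operatorname{Var}\Delta_i+o_P(1).$$
Apply (3) and Corollary 3.1.

(ii) Constants below depend only on $q$, $L$ and $\delta$. We extend the types to an infinite i.i.d. sequence to define expectations, and let $v_s=\operatorname{Var}F(A)/s$ for $|A|=s$.

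*Step 1: a formula for the variance.* For $0\le h<s$, take sets $A,B$ of $s-1$ students each with $|A\setminus B|=h$, and two further students $i,i'$. Define
$$\psi=\tfrac12\big(\Delta_i(A+i)-\Delta_{i'}(A+i')\big)\big(\Delta_i(B+i)-\Delta_{i'}(B+i')\big),\qquad K_s(h)=\mathbf E\psi.$$
The first factor in parentheses equals $F(A+i)-F(A+i')$. Conditioning on the types of $i$, $i'$ and $A\cap B$ shows that $K_s(h)=\|\Pi_{s-h}F(\{1,\dots,s\})\|_2^2$.

Now take the Hoeffding decomposition of that factor in the types of $A$, given $S_i$ and $S_{i'}$. Only components indexed by subsets of $A\cap B$ contribute to $K_s(h)$. Hence there are weights $w_r\ge0$, depending on $s$, with $\sum_rw_r=K_s(0)\le C$, such that
$$K_s(h)=\sum_{r=0}^{s-1}w_r\frac{\binom{s-1-h}{r}}{\binom{s-1}{r}},\qquad v_s=\frac1s\sum_{h=0}^{s-1}K_s(h)=\sum_{r=0}^{s-1}\frac{w_r}{r+1}.\tag{10}$$

*Step 2: estimating $K_s(h)$.* Suppose that $s\ge n/2$ and $s+h+1\le n$. Let $\hat K_s(h)$ be the average of $\psi$ over all choices of $(A,B,i,i')$ within $N$. A superscript $t$ means that each $\Delta$ is replaced by $\Delta^t$. Lemmas 2.1 and 3.1(i) give $\mathbf E|\psi-\psi^t|\le Ce^{-ct}$.

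Resample $S_\ell$. In a uniform choice of $(A,B,i,i')$, student $i$ is uniform on $A+i$ given that set. By Lemma 3.1(ii), Lemma 2.1 and Jensen's inequality, the fraction of choices for which $\Delta_i^t(A+i)$ changes has $L^2$ norm at most $CD^{t+1}/n$. The same holds for the other three terms of $\psi^t$. Then (P1) gives
$$\mathbf E|\hat K_s(h)-K_s(h)|\le Ce^{-ct}+Ct^2D^{t+1}n^{-1/2}.\tag{11}$$
Since $t$ is arbitrary, the left side tends to zero uniformly.

*Step 3: reducing the market size.* Fix $\epsilon\in(0,1/2)$ and let $s=\lceil(1-\epsilon)n\rceil$. For $h<s$, pass from $K_n^t(h)$ to $K_s^t(h)$ by deleting $n-s$ students from $A\cap B$, one at a time. By exchangeability and Lemma 3.1(ii), each deletion changes $\psi^t$ with probability at most $CD^{t+1}/n$. With (10), this gives
$$|v_n-v_s|\le\chi(\epsilon):=C\inf_{t\ge1}\big(e^{-ct}+t^2D^{t+1}\epsilon\big),\tag{12}$$
and $\chi(\epsilon)\to0$ as $\epsilon\to0$.

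*Step 4: extrapolation.* The sequences $((1-x)^r)_{r\ge0}$ with $0<x<\epsilon/2$ span a dense subspace of the sequences tending to zero, in the supremum norm. Indeed, a summable sequence that annihilates them defines a power series vanishing on an interval, and is therefore zero. So there are finitely many $x_k\in(0,\epsilon/2)$ and real numbers $\alpha_k$, depending only on $\epsilon$, such that
$$\sup_{r\ge0}\Big|\sum_k\alpha_k(1-x_k)^r-\frac1{r+1}\Big|\le\epsilon.$$
For large $n$, define $\hat v_\epsilon=\sum_k\alpha_k\hat K_s(\lfloor x_ks\rfloor)$.

At $h=\lfloor x_ks\rfloor$, the binomial ratio in (10) tends to $(1-x_k)^r$ for each $r$. It is at most $(1-h/(s-1))^r$, so the convergence is uniform in $r$. Combining (10), (11) and (12),
$$\limsup_{n\to\infty}\ \sup\ \mathbf E|\hat v_\epsilon-v_n|\le C\epsilon+\chi(\epsilon),$$
where the supremum is over the models and functions $\tau$ in the statement. Let $\hat v=\max\{\hat v_{\epsilon_n},0\}$, with $\epsilon_n\to0$ slowly enough. The sequence $\epsilon_n$ can be chosen to depend only on $q$, $L$ and $\delta$. The coverage statement follows from Corollary 3.1. $\blacksquare$

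**Proof of Corollary 3.2.** We adapt the argument of Immorlica and Mahdian (2005) and Kojima and Pathak (2009). Suppose that college $j$ has different students under $\mu_N$ and a stable matching $\mu'$. By (F3), it is full under both. A student who leaves $j$ is worse off under $\mu'$, so all of $j$'s students under $\mu'$ outrank her. In particular, $j$'s lowest student under $\mu_N$ leaves.

Starting from $\mu_N$, let $j$ reject this lowest student, and continue deferred acceptance. We claim that the chain includes an application to $j$. Suppose not. By the argument for (F2), no student is rejected by her college under $\mu'$. By (F3), the chain then cannot end with an unmatched student, so it ends with a new student at a college that had a vacancy. That college has the same students under $\mu_N$ and $\mu'$. The new student therefore prefers it to her assignment under $\mu'$, contradicting stability.

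Stop the chain at its first application to $j$. The proof of Lemma 2.1 shows that, given that $j$ is full, the expected number of rejections in the chain is at most a constant $C$. One can take $C=1/\delta$ under Assumption 2.2 and $C=L/\delta$ under Assumption 2.3.

Now reveal list entries and their indices as they are needed. By Assumption 2.4, each rejection is followed by an application to $j$ with conditional probability at most $\rho_n$. The expected number of students whose assignment varies across stable matchings is therefore at most
$$C\rho_n\sum_{j\in M}q_j\,\mathbf P\{j\text{ is full under }\mu_N\}\le Cn\rho_n.$$
Hence $\sqrt n\,\mathbf E|\tilde\theta-\hat\theta|\le2C\sqrt n\rho_n\to0$. $\blacksquare$

## References

Agarwal, N., and P. Somaini (2018): "Demand Analysis Using Strategic Reports: An Application to a School Choice Mechanism," *Econometrica*, 86, 391–444.

Ahlberg, D., M. Deijfen, and T. Y. Y. Lo (2025): "Gaussian and Non-Gaussian Fluctuations in Mean Field Stable Matchings," arXiv:2510.22701.

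Ahlberg, D., M. Deijfen, and M. Sfragara (2024): "Mean Field Stable Matchings," arXiv:2406.04911.

Arnosti, N. (2022): "A Continuum Model of Stable Matching with Finite Capacities," arXiv:2205.12881.

Azevedo, E. M., and J. D. Leshno (2016): "A Supply and Demand Framework for Two-Sided Matching Markets," *Journal of Political Economy*, 124, 1235–1268.

Balinski, M., and T. Sönmez (1999): "A Tale of Two Mechanisms: Student Placement," *Journal of Economic Theory*, 84, 73–94.

Chatterjee, S. (2008): "A New Method of Normal Approximation," *Annals of Probability*, 36, 1584–1610.

Diamond, W., and N. Agarwal (2017): "Latent Indices in Assortative Matching Models," *Quantitative Economics*, 8, 685–728.

Dubins, L. E., and D. A. Freedman (1981): "Machiavelli and the Gale–Shapley Algorithm," *American Mathematical Monthly*, 88, 485–494.

Efron, B., and C. Stein (1981): "The Jackknife Estimate of Variance," *Annals of Statistics*, 9, 586–596.

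Gale, D., and L. S. Shapley (1962): "College Admissions and the Stability of Marriage," *American Mathematical Monthly*, 69, 9–15.

Good, I. J., and G. H. Toulmin (1956): "The Number of New Species, and the Increase in Population Coverage, When a Sample Is Increased," *Biometrika*, 43, 45–63.

Hall, P., and C. C. Heyde (1980): *Martingale Limit Theory and Its Application*. Academic Press.

Immorlica, N., and M. Mahdian (2005): "Marriage, Honesty, and Stability," *Proceedings of the 16th ACM–SIAM Symposium on Discrete Algorithms*, 53–62.

Kesten, H., and S. Lee (1996): "The Central Limit Theorem for Weighted Minimal Spanning Trees on Random Points," *Annals of Applied Probability*, 6, 495–527.

Kojima, F., and P. A. Pathak (2009): "Incentives and Stability in Large Two-Sided Matching Markets," *American Economic Review*, 99, 608–627.

Menzel, K. (2015): "Large Matching Markets as Two-Sided Demand Systems," *Econometrica*, 83, 897–941.

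Menzel, K. (2021): "Central Limit Theory for Models of Strategic Network Formation," arXiv:2111.01678.

Penrose, M. D., and J. E. Yukich (2001): "Central Limit Theorems for Some Graphs in Computational Geometry," *Annals of Applied Probability*, 11, 1005–1041.

Roth, A. E., and M. Sotomayor (1990): *Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis*. Cambridge University Press.

Schwartz, J., and K. Song (2021): "The Law of Large Numbers for Large Stable Matchings," arXiv:2101.00399.

Steele, J. M. (1986): "An Efron–Stein Inequality for Nonsymmetric Statistics," *Annals of Statistics*, 14, 753–758.

Wu, Q., and A. E. Roth (2018): "The Lattice of Envy-Free Matchings," *Games and Economic Behavior*, 109, 201–211.
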